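# Doubt, Common Ground and the Price of Voting in Structured Bipolar Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the structured bipolar argumentation frameworks (SBAFs) of Müller, Vesic and Yun, an agent may reject a sentence out of mere doubt. We determine what a common ground can still force on such an agent, and we show that their weakly adequate semantics is universal in the following sense. Take any debate whose rational positions are described by clauses and are preserved by an item-by-item voting rule that respects unanimity. If no voter can carry a given claim alone, then a saturated SBAF of quadratic size forces that claim from exactly the same tenable common grounds. Up to polynomial size, weak adequacy on saturated SBAFs has the power of monotone circuits, while strong adequacy has the power of uncertainty about which arguments are present. A known circuit lower bound then separates the two exponentially. It also yields an impossibility theorem driven by size: for certain ways in which a claim can depend on $n$ premises, every clausal debate of length $2^{o(\sqrt n)}$ lets a single voter impose the claim under every such rule, although longer debates avoid this. For saturated SBAFs under weak adequacy, we also characterise the possible families of positions, give a sound and complete dialogue game, and show that computing the forced sentences is linear-time equivalent to solving Büchi games.

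**Keywords:** Structured Argumentation; Doubt; Common Ground; Incomplete Frameworks; Judgement Aggregation

## 1 Introduction

A debate should leave its audience with fewer options than before. Someone who grants certain premises should find that a conclusion can no longer be resisted. Müller, Vesic and Yun [18] point out that real audiences have a cheap way of resisting: they can doubt a premise without offering any counterargument. Their *structured bipolar argumentation frameworks* (SBAFs) allow this, and evaluate an agent's position directly as a set of sentences, which may be *weakly* or *strongly adequate*.

They close by noting that such an agent may be very hard to persuade, and propose a *common ground* of sentences that everyone must grant. They also ask how their account compares with one in which doubted arguments are removed or treated as uncertain. The following example shows that these questions are connected to a third, namely whether several agents can pool their positions.

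**Example 1.** Consider the sentences $s$: "The slot is on the timetable", $p$: "A guest lecture takes place", $q$: "The weekly seminar takes place", and $c$: "A room is needed". There are arguments from $p$ to $c$, from $q$ to $c$, and from $s$ to $q$. The last inference is undercut by $p$.

The weakly adequate positions containing $s$ are $\{s,p,c\}$, $\{s,q,c\}$ and $\{s,p,q,c\}$. So granting $s$ forces $c$. But two agents holding the first two positions agree only on $\{s,c\}$, which is not adequate.

Now add an argument that simply asserts $p$. This makes the framework *saturated*, the condition under which [18] relates sentences to arguments. Whatever two agents agree on is now an adequate position. But so is $\{s\}$, and $c$ is no longer forced.

The first debate persuades, and the second lets its audience pool their views. We show that this trade-off reaches well beyond SBAFs, and that having both can cost exponential size.

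- **Doubt is universal for voting** (Theorem 8). Suppose that the positions of a debate, under any semantics, are described by clauses and preserved by an item-by-item voting rule respecting unanimity. If no single voter can carry the claim, then a strongly saturated SBAF of quadratic size forces the claim from the same tenable common grounds under weak adequacy.
- **Doubt differs from uncertainty** (Theorems 6 and 7). Strong adequacy and argument uncertainty simulate each other at polynomial cost. Weak adequacy on saturated SBAFs corresponds to monotone circuits, and can need size $2^{\Omega(\sqrt n)}$ where removing arguments needs polynomial size.
- **Short debates can force one-person rule** (Theorem 9). For certain dependencies of a claim on $n$ premises, every clausal debate of length $2^{o(\sqrt n)}$ lets some voter carry the claim alone under every rule of the above kind. Debates of polynomial length exist for these dependencies, and so do exponentially long ones on which unanimity voting works.

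The lower bounds use a known bound for monotone circuits and no unproved hypothesis.

Section 2 recalls the definitions. Section 3 develops the theory of common ground. Section 4 compares doubt with removal and uncertainty, and Section 5 turns to voting. Related approaches are discussed in Section 6. Proofs are in the appendix.

## 2 Preliminaries

An *abstract argumentation framework* (AF) is a finite set of arguments with an attack relation [10]. A set $E$ *defends* $a$ if it attacks every attacker of $a$. It is *admissible* if it contains no attack and defends all its members. The *grounded extension* is the least set containing every argument it defends. The size of an AF is its number of arguments and attacks.

The next two definitions are from [18].

**Definition 1 (SBAF).** Sentences carry a symmetric incompatibility relation, written $s\mathbin{\#}t$. An *argument* $a=\langle Prem(a),Conc(a)\rangle$ has a finite non-empty set of premises and one conclusion. Together they form $Sent(a)$. A sentence *undercuts* $a$ if it is incompatible with the name of $a$. The *minimal argument* $m_s=\langle\{s\},s\rangle$ cannot be undercut.

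An SBAF is a finite set $A$ of arguments, where $a$ *attacks* $b$ if $Conc(a)$ undercuts $b$ or is incompatible with a member of $Sent(b)$. It is *saturated* (resp. *strongly saturated*) if it has a minimal argument for every undercutter in $Sent(A)$, and for at least one member (resp. both members) of every incompatible pair in $Sent(A)$.

From now on, sentences are members of $Sent(A)$. In our constructions, names of arguments are distinct symbols outside this set. The *size* of an SBAF is $\sum_a|Sent(a)|$ plus the number of incompatible pairs of sentences and the number of pairs $(u,a)$ with $u$ undercutting $a$. A set of sentences is *compatible* if it contains no $s,t$ with $s\mathbin{\#}t$.

**Definition 2 (Adequacy).** Let $S$ be compatible.

- $Arg_s(S)$ consists of the arguments with all premises in $S$ and no undercutter in $S$.
- $Init(S)$ is the largest admissible subset of $\{a\in Arg_s(S)\mid Sent(a)\subseteq S\}$.
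- $Arg_w(S)$ is the least fixpoint containing $Init(S)$ of the map $R^S(E)=\{a\in Arg_s(S)\mid E\text{ defends }a\}$.

The set $S$ is *weakly adequate* if $Sent(Arg_w(S))\subseteq S$. It is *strongly adequate* if $Sent(Arg_s(S))\subseteq S$ and $Arg_s(S)$ defends all its members.

We call adequate sets *positions*. An undercutter is *tacit* if it has no minimal argument, like $p$ in the first debate of Example 1. Saturated SBAFs have no tacit undercutters.

Circuits have binary AND and OR gates, negations and constants. A circuit is *monotone* if it has no negations. We use one lower bound.

**Fact 1** (Sheshadri [22, Theorem 4]). *For infinitely many $n$ there are monotone Boolean functions $f_n$ of $n$ variables that have circuits of size $n^{O(1)}$, but whose monotone circuits have size $2^{\Omega(\sqrt n)}$.*

The older theorem of Tardos [23] would give all our lower bounds with a smaller power of $n$ in place of $\sqrt n$.

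## 3 Common Ground

**Definition 3 (Forcing).** Fix a semantics. A common ground $\Gamma$ is *tenable* if some position contains it. It *forces* a sentence $c$ if every position containing $\Gamma$ contains $c$.

### 3.1 Least Positions

For any set $S$ of sentences, let $I(S)$ be the largest subset of $\{a\mid Sent(a)\subseteq S\}$ that defends all its members. Put
$$T(S)=S\cup\{Conc(a)\mid Prem(a)\subseteq S\text{ and }I(S)\text{ defends }a\}.$$
Both maps are monotone. Let $Cl(\Gamma)$ be the least fixpoint of $T$ containing $\Gamma$.

**Proposition 2.** *In an SBAF without tacit undercutters, the weakly adequate positions are closed under intersection. A set $\Gamma$ is tenable iff $Cl(\Gamma)$ is compatible, and then $Cl(\Gamma)$ is the least position containing $\Gamma$.*

So an agent who grants $\Gamma$ can doubt all unforced sentences at once.

A weaker common ground is also requested in [18], whose members may be given up under attack. Say that $S$ *honours* $W$ if, for each $w\in W\setminus S$, some argument whose conclusion is incompatible with $w$ is not attacked by $Arg_w(S)$.

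**Proposition 3.** *In a saturated SBAF, every set $W$ of sentences is honoured by a least weakly adequate position.*

### 3.2 Dialogues

Forcing can be tested in a discussion where doubt is a move.

**Definition 4 (Doubt Dialogue).** Fix $\Gamma$. The dialogue about $s$ starts with Opponent doubting $s$.

1. If the doubted sentence is in $\Gamma$, Proponent wins. Otherwise Proponent must give a *reason*, an argument concluding it.
2. After a reason, Opponent doubts one of its premises or plays an argument attacking it.
3. After an attack, Proponent must give a *reply*, an argument attacking Opponent's argument.
4. After a reply, Opponent doubts any of its sentences or plays an argument attacking it.

Proponent loses if unable to move. Proponent wins an infinite play iff it contains finitely many doubts.

**Example 2.** Let $\Gamma=\{r_1,r_2\}$ and $r_i\mathbin{\#}u_i$. Take the arguments $m_{u_1}$, $m_{u_2}$, $\langle\{r_1\},r_2\rangle$, $\langle\{r_2\},r_1\rangle$ and $\langle\{r_1\},g\rangle$. Proponent gives the last one as a reason for $g$, and answers each $m_{u_i}$ with the argument for $r_i$. Opponent can attack forever, but can only doubt sentences of $\Gamma$. So Proponent wins.

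In a *Büchi game*, two players move a token along a finite graph, and one of them wins iff a given set of vertices is visited finitely often [13]. Solving the game means finding the vertices from which that player wins.

**Theorem 4.** *In an SBAF without tacit undercutters, Proponent has a winning strategy in the dialogue about $s$ iff $s\in Cl(\Gamma)$. Computing $Cl(\Gamma)$ reduces in linear time to solving a Büchi game. Conversely, solving a Büchi game reduces in linear time to computing $Cl(\Gamma)$ for a tenable $\Gamma$ in a saturated SBAF without undercuts.*

In particular, tenability and forcing can be decided in quadratic time in these frameworks.

### 3.3 Families of Positions

An SBAF with a *background* $\Gamma_0$ *realises* a family $\mathcal P$ of sets disjoint from $\Gamma_0$ if its positions containing $\Gamma_0$ are exactly the sets $\Gamma_0\cup M$ with $M\in\mathcal P$. Call $\mathcal P$ *conformal* if a subset of $\bigcup\mathcal P$ lies within a member of $\mathcal P$ whenever each pair of its elements does.

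**Theorem 5.** *Let $\mathcal P$ be a non-empty family of subsets of a finite set.*

1. *A strongly saturated SBAF realises $\mathcal P$ under weak adequacy iff $\mathcal P$ is conformal and closed under intersection.*
2. *A saturated SBAF realises $\mathcal P$ under weak adequacy iff $\mathcal P$ is closed under intersection.*
3. *In every case, some SBAF realises $\mathcal P$ under weak adequacy, and some strongly saturated SBAF realises it under strong adequacy.*

## 4 Interpreting Doubt as Removal or Uncertainty

We compare accounts of doubt by what they force. A *policy* is a monotone Boolean function $f$ on the subsets of $\{x_1,\dots,x_n\}$. We read $f(X)=1$ as saying that whoever grants $X$ must accept the claim.

**Definition 5 (Implementation).** An SBAF with background $\Gamma_0$ and claim $c$ *implements* $f$ if, for every $X$, the set $\Gamma_0\cup X$ is tenable, and it forces $c$ iff $f(X)=1$.

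An AF containing arguments $x_1,\dots,x_n,c$ implements $f$ *by removal* if $f(X)=1$ exactly when $c$ is in the grounded extension after the $x_i\notin X$ are deleted.

An AF with a set $D\supseteq\{x_1,\dots,x_n\}$ of uncertain arguments implements $f$ *by uncertainty* if $f(X)=1$ exactly when $c$ is in the grounded extension whichever subset of $D\setminus X$ is deleted.

The last notion is necessary acceptance in an incomplete framework [2]. Since $f$ is monotone, an implementation by removal is also one by uncertainty. Implementations may use any auxiliary sentences and arguments, so our lower bounds do not depend on a particular translation.

**Theorem 6.** *Within each group below, the least sizes of implementations of a policy are bounded by fixed polynomials in one another and in $n$.*

1. *Monotone circuits; saturated SBAFs under weak adequacy; strongly saturated SBAFs under weak adequacy.*
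2. *AFs by uncertainty; arbitrary SBAFs under weak adequacy; arbitrary SBAFs under strong adequacy; strongly saturated SBAFs under strong adequacy.*

*Moreover, if an SBAF of size $N$ with $u$ tacit undercutters implements $f$ under weak adequacy, then $f$ has a monotone circuit of size $O(2^uN^4)$.*

One might suspect that the second group gains its strength only by making agents choose sides, as in Example 1. The next theorem shows that the gap remains when every common ground of inputs has a least position.

**Theorem 7.** *The policies $f_n$ of Fact 1 have implementations of polynomial size*

1. *by removal, in an acyclic AF;*
2. *under strong adequacy, in a strongly saturated SBAF with exactly one position $S_X\supseteq\Gamma_0$ for each set $X$ of accepted inputs, where $X\subseteq X'$ implies $S_X\subseteq S_{X'}$;*
3. *under weak adequacy, in an SBAF whose positions containing $\Gamma_0$ are closed under intersection.*

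*Every implementation of $f_n$ under weak adequacy with size $N$ and $u$ tacit undercutters satisfies $u+\log N=\Omega(\sqrt n)$. In particular, saturated ones have size $2^{\Omega(\sqrt n)}$.*

By Theorem 5, the family in item 3 can be realised by a saturated SBAF. So saturation can cost exponential size even when it need not change the positions.

## 5 Doubt and Voting

Could a better semantics keep the ability to pool positions and avoid this cost? To answer this, we abstract from the formalism.

**Definition 6 (Clausal Debate).** A *clausal debate* is a finite set $V$ of items with a set of propositional clauses over $V$. Its *positions* are the subsets of $V$ that satisfy the clauses. Its *length* is $|V|$ plus the number of literal occurrences. Tenability, forcing and implementation are defined as before.

The items may be sentences, arguments or labels. The usual definitions make the admissible sets and the stable extensions of an AF into clausal debates of polynomial length. The same holds for complete labellings, with items "$a$ is in" and "$a$ is out". It also holds for strong adequacy in strongly saturated SBAFs (Lemma 4).

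**Definition 7 (Voting Rule).** A *voting rule* for voters $1,\dots,m$ assigns to each item $v$ a family $\mathcal W_v$ of coalitions, which contains the full coalition and not the empty one. Given positions $S_1,\dots,S_m$, its outcome is
$$\{v\in V\mid \{i\mid v\in S_i\}\in\mathcal W_v\}.$$
The rule is *safe* if its outcome is always a position. It *guards* $c$ if $\mathcal W_c$ contains no singleton.

Different items may be decided in different ways. We assume neither anonymity nor monotonicity, and items other than $c$ may have dictators. Guarding only asks that one voter cannot impose $c$ against all the others.

By Proposition 2, unanimity among two or more voters is safe for weak adequacy on saturated SBAFs, and it guards every sentence. Our main theorem is a converse.

**Theorem 8.** *Suppose that a clausal debate of length $N$ has a safe voting rule that guards $c$. Then there is a strongly saturated SBAF of size $O(N^2)$, whose sentences include $V$ and a new sentence $\top$, with the following property. A tenable $\Gamma\subseteq V$ forces $c$ in the debate iff $\Gamma\cup\{\top\}$ forces $c$ in the SBAF under weak adequacy. All sets of sentences are tenable in this SBAF.*

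Conversely, the gates of a monotone circuit can be read as Horn clauses, for which unanimity is safe. So clausal debates with a safe rule guarding the claim belong to the first group of Theorem 6. Among clausal semantics, none that permits such voting is more than polynomially more succinct than weak adequacy.

**Theorem 9.** *There is $\varepsilon>0$ such that the following hold for the policies $f_n$ of Fact 1, when $n$ is large enough.*

1. *Some clausal debate of length $n^{O(1)}$ implements $f_n$.*
2. *In every clausal debate of length at most $2^{\varepsilon\sqrt n}$ that implements $f_n$, every safe voting rule lets some voter carry the claim alone.*
3. *Some clausal debate of length $2^{O(n)}$ implements $f_n$ and makes unanimity safe for every number of voters.*

Items 2 and 3 concern the same dependency between premises and claim. What gives one voter this power is the requirement that the debate be short.

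## 6 Related Approaches

### 6.1 Argumentation

The frameworks, both semantics and the proposal of a common ground are due to [18]. Theorem 5 follows the study of signatures by Dunne et al. [11], but concerns sentences and is relative to a background. Dialogues with challenges go back to Hamblin [15] and were linked to defeat by Prakken [20]. Caminada [6] gives a discussion game for grounded semantics. The game of Section 3.2 needs a different winning condition because it treats endless doubt and endless attack differently. A similar alternation of fixpoints underlies the well-founded semantics of logic programs [24].

Makinson and Schlechta [17] showed that direct sceptical evaluation misses conclusions that hold in every case. Proietti and Yuste-Ginel [21] compare the expressivity of abstract and structured models of uncertainty. Our comparison instead measures size and allows arbitrary rewriting.

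Transferring monotone circuit bounds to a local form of inference is an established method. Bessiere et al. [4] use it for unit propagation, and Ikenmeyer et al. [16] for three-valued circuits. The slicing in the proof of Theorem 7 adapts an idea of Berkowitz [3].

### 6.2 Judgement Aggregation

Nehring and Puppe [19] and Dokow and Holzman [9] characterise the fixed domains that admit non-dictatorial aggregation. Awad et al. [1] prove impossibility results for labellings. Gärdenfors [12] shows that allowing incomplete judgements leads to oligarchies.

The closest work relates voting to the syntax of constraints. This includes Grandi and Endriss [14] and Díaz et al. [8]. Property (P) in the proof of Lemma 5 is a form of the intersection property in [19], and the default values used there resemble the treatment of q-Horn formulas [5]. Cavalar and Oliveira [7] classify the monotone circuit complexity of fixed Boolean constraint languages through their polymorphisms.

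Theorem 8 differs in that it restricts the rule on one item only, while the other items may use unrelated rules. This allows Theorem 9 to range over all short clausal debates for a policy.

## 7 Conclusion

On saturated frameworks, weak adequacy gives every tenable common ground a least position, and a dialogue of doubts and attacks identifies it. The same semantics captures, at quadratic cost, what can be forced in any clausal debate that permits voting with a guarded claim. Removal, uncertainty and strong adequacy can be exponentially more succinct. A clausal debate that achieves such a saving must let one voter impose the claim.

The restriction to clausal debates cannot simply be dropped, as item 3 of Theorem 7 shows. We do not know how far it can be relaxed. In particular, Theorem 8 gives no polynomial bound for complete extensions when only the accepted arguments are voted on. Our results on SBAFs concern sentences, so they also leave aside the question in [18] about weakly coherent and complete sets of arguments.

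## References

[1] E. Awad, R. Booth, F. Tohmé, I. Rahwan. Judgement aggregation in multi-agent argumentation. *Journal of Logic and Computation* 27, 2017.

[2] D. Baumeister, M. Järvisalo, D. Neugebauer, A. Niskanen, J. Rothe. Acceptance in incomplete argumentation frameworks. *Artificial Intelligence* 295, 2021.

[3] S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

[4] C. Bessiere, G. Katsirelos, N. Narodytska, T. Walsh. Circuit complexity and decompositions of global constraints. *IJCAI*, 2009.

[5] E. Boros, Y. Crama, P. Hammer. Polynomial-time inference of all valid implications for Horn and related formulae. *Annals of Mathematics and Artificial Intelligence* 1, 1990.

[6] M. Caminada. A discussion game for grounded semantics. *TAFA*, 2015.

[7] B. Cavalar, I. Oliveira. Constant-depth circuits vs. monotone circuits. *CCC*, 2023.

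[8] J. Díaz, L. Kirousis, S. Kokonezi, J. Livieratos. Algorithmically efficient syntactic characterization of possibility domains. *ICALP*, 2019.

[9] E. Dokow, R. Holzman. Aggregation of binary evaluations. *Journal of Economic Theory* 145, 2010.

[10] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 1995.

[11] P. Dunne, W. Dvořák, T. Linsbichler, S. Woltran. Characteristics of multiple viewpoints in abstract argumentation. *Artificial Intelligence* 228, 2015.

[12] P. Gärdenfors. A representation theorem for voting with logical consequences. *Economics and Philosophy* 22, 2006.

[13] E. Grädel, W. Thomas, T. Wilke, editors. *Automata, Logics, and Infinite Games*. Springer, 2002.

[14] U. Grandi, U. Endriss. Lifting integrity constraints in binary aggregation. *Artificial Intelligence* 199–200, 2013.

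[15] C. L. Hamblin. *Fallacies*. Methuen, 1970.

[16] C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov, K. Sreenivasaiah. On the complexity of hazard-free circuits. *Journal of the ACM* 66, 2019.

[17] D. Makinson, K. Schlechta. Floating conclusions and zombie paths. *Artificial Intelligence* 48, 1991.

[18] M. A. Müller, S. Vesic, B. Yun. Rejecting arguments based on doubt in structured bipolar argumentation. arXiv:2602.03286, 2026.

[19] K. Nehring, C. Puppe. Abstract Arrowian aggregation. *Journal of Economic Theory* 145, 2010.

[20] H. Prakken. Coherence and flexibility in dialogue games for argumentation. *Journal of Logic and Computation* 15, 2005.

[21] C. Proietti, A. Yuste-Ginel. Expressivity results for structured argumentation frameworks with uncertain rules and premises. arXiv:2510.18631, 2025.

[22] K. Sheshadri. Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits. arXiv:2608.07611, 2026.

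[23] É. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica* 8, 1988.

[24] A. Van Gelder. The alternating fixpoint of logic programs with negation. *Journal of Computer and System Sciences* 47, 1993.

## A Proofs

We often use two facts. First, $m_s$ is attacked exactly by the arguments whose conclusions are incompatible with $s$. Second, $m_s$ attacks each of these arguments in return. In every construction, the only incompatibilities and undercuts are those listed.

### A.1 Least Positions

Let $Z$ be the set of tacit undercutters. For $Y\subseteq Z$, let $A_Y$ be the set of arguments with no undercutter in $Y$. Define $I_Y$, $T_Y$ and $Cl_Y$ like $I$, $T$ and $Cl$, but admitting only arguments $a\in A_Y$. Defence is still required against all attackers in $A$. These maps are monotone, and they equal $I$, $T$ and $Cl$ when $Y=\emptyset$.

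**Lemma 1.** *Let $S$ be compatible and $Y=S\cap Z$. Then $Init(S)=I_Y(S)$. Further, $S$ is weakly adequate iff $T_Y(S)=S$, and in that case $Arg_w(S)=I_Y(S)$.*

*Proof.* Write $E=I_Y(S)$. We first show that an argument $a\in A_Y$ defended by $E$ has no undercutter $u\in S$. Such a $u$ is not tacit, so $m_u$ attacks $a$. Then some member of $E$ attacks $m_u$. Its conclusion lies in $S$ and is incompatible with $u$, a contradiction.

Hence $E$ is contained in $\{a\in Arg_s(S)\mid Sent(a)\subseteq S\}$. This set contains no attack, so $E$ is admissible and $E\subseteq Init(S)$. The reverse inclusion holds by the maximality of $E$.

By the first paragraph,
$$R^S(E)=\{a\in A_Y\mid Prem(a)\subseteq S\text{ and }E\text{ defends }a\}.$$
Also $E\subseteq R^S(E)\subseteq Arg_w(S)$. So weak adequacy implies $T_Y(S)=S$.

Conversely, let $T_Y(S)=S$. Then $R^S(E)$ has all its sentences in $S$ and defends its members, so it equals $E$. Thus $Arg_w(S)=E$, and $S$ is weakly adequate. ∎

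*Proof of Proposition 2.* By Lemma 1, the positions are the compatible fixpoints of $T$. Since $T$ is monotone and $S\subseteq T(S)$, its fixpoints are closed under intersection. Subsets of compatible sets are compatible. All claims follow. ∎

**Lemma 2.** *Let the SBAF be saturated. Let $\Gamma$ be compatible, and suppose that each of its members has a minimal argument or is incompatible with no sentence. Then some weakly adequate $S\supseteq\Gamma$ honours every set of sentences.*

*Proof.* Among the sentences that have minimal arguments, choose a maximal compatible set $M$ containing those of $\Gamma$. Obtain $S$ by adding all sentences without minimal arguments that are incompatible with no member of $M$. Then $\Gamma\subseteq S$, and $S$ is compatible by saturation.

For each $s\notin S$, we find an argument that $I(S)$ does not attack and whose conclusion is incompatible with $s$. If $s\mathbin{\#}t$ for some $t\in M$, take $m_t$. Otherwise $m_s$ exists and $s\mathbin{\#}s$, by the maximality of $M$. If $I(S)$ does not attack $m_s$, take $m_s$. If some $e\in I(S)$ does, take $e$, which the admissible set $I(S)$ does not attack.

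So $I(S)$ defends no argument concluding $s$. Hence $T(S)=S$, and Lemma 1 gives the claim. ∎

*Proof of Proposition 3.* By Lemma 2, some position honours $W$. The intersection $S_0$ of all such positions is a position. If $w\in W\setminus S_0$, then $w\notin S$ for one of them. An argument witnessing this for $S$ also does so for $S_0$, since $Arg_w(S_0)=I(S_0)\subseteq I(S)=Arg_w(S)$. ∎

### A.2 Dialogues

*Proof of Theorem 4.*

**Proponent's strategy.** Put $S_0=\Gamma$ and $S_{j+1}=T(S_j)$. When a sentence of $S_{j+1}\setminus S_j$ is doubted, Proponent gives a reason that has its premises in $S_j$ and is defended by $I(S_j)$. All subsequent attacks can be answered from $I(S_j)$. The next doubted sentence, if any, then lies in $S_j$. So Proponent can always move, and there are finitely many doubts.

**Opponent's strategy.** Let $S=Cl(\Gamma)$. Put $E_0=\{a\mid Sent(a)\subseteq S\}$ and $E_{j+1}=\{a\in E_0\mid E_j\text{ defends }a\}$. These sets decrease to $I(S)$. The *rank* of $d\notin I(S)$ is the least $j$ with $d\notin E_j$.

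Suppose that a sentence outside $S$ is doubted. As $T(S)=S$, any reason for it has a premise outside $S$, or an attacker that $I(S)$ does not attack. Opponent doubts that premise or plays that attacker. In the second case, any reply lies outside $I(S)$.

A reply of rank $0$ has a sentence outside $S$, which Opponent doubts. A reply of rank $j>0$ has an attacker not attacked by $E_{j-1}$. Opponent plays it, and the next reply has smaller rank. So after finitely many moves, Proponent is stuck or again faces a doubt outside $S$. Hence Opponent wins.

**Reduction to Büchi games.** The dialogue is a game on sentences and on arguments in their three roles, where doubted sentences must be visited finitely often. Final positions become loops with the appropriate winner.

To obtain linear size, split the choice of an attacker of $a$ into steps made by the same player. The player first chooses an undercutter of $a$, or a sentence of $a$ and then a sentence incompatible with it. The player then chooses an argument with that conclusion, and loses if stuck along the way. The intermediate vertices record only the player, the step and the current sentence.

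**Reduction from Büchi games.** Take a game without dead ends in which Proponent must visit $B$ finitely often. The *options* of a Proponent vertex are the singletons of its successors. The only option of any other vertex is the set of all its successors.

For a set $X$ of vertices, let $G(X)$ be the largest set $Y$ such that every $v\in Y\cap B$ has an option within $X$ and every $v\in Y\setminus B$ has an option within $Y$. By the standard fixpoint description of these games [13], Proponent's winning region is the least fixpoint of $G$.

For every vertex $v$, take sentences $r_v,u_v,g_v$ with $r_v\mathbin{\#}u_v$, and the arguments $m_{u_v}$ and $\langle\{r_v\},g_v\rangle$. For every option $P$ of $v$, add
$$\langle\{g_w\mid w\in P\},r_v\rangle\ \text{ if }v\in B,\qquad \langle\{r_w\mid w\in P\},r_v\rangle\ \text{ if }v\notin B.$$
This SBAF is saturated and has linear size. Let $\Gamma$ consist of all $r_v$.

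An argument that contains no $u_v$ is attacked exactly by those $m_{u_w}$ for which it contains $r_w$. So a set defends it iff that set concludes every such $r_w$. For $S=\Gamma\cup\{g_v\mid v\in X\}$, it follows that $I(S)$ concludes $r_v$ iff $v\in G(X)$. Hence $T(S)=S\cup\{g_v\mid v\in G(X)\}$.

Therefore $Cl(\Gamma)$ consists of $\Gamma$ and the $g_v$ with $v$ in the winning region. This set is compatible. ∎

### A.3 Families of Positions

**Lemma 3.** *If $\mathcal P\subseteq2^V$ is decided by a circuit of size $N$, then an SBAF of size $O(N+|V|)$ realises $\mathcal P$ under weak adequacy.*

*Proof.* Take a circuit for the complement of $\mathcal P$ with negations only at the inputs, and let $o$ be its output gate. For every gate $h$, including the literals, take sentences $r_h\mathbin{\#}u_h$ and the argument $m_{u_h}$. Take further sentences $\top$ and $t\mathbin{\#}\bot$. Let $\Gamma_0$ consist of $\top$, $t$ and all $r_h$.

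The arguments concluding $r_h$ are as follows.

| Gate $h$ | Arguments |
|---|---|
| $v$ | $\langle\{v\},r_h\rangle$ |
| $\neg v$ | $\langle\{\top\},r_h\rangle$, undercut by $v$ |
| $a\wedge b$ | $\langle\{r_a,r_b\},r_h\rangle$ |
| $a\vee b$ | $\langle\{r_a\},r_h\rangle$ and $\langle\{r_b\},r_h\rangle$ |
| constant $1$ | $\langle\{\top\},r_h\rangle$ |
| constant $0$ | none |

Add $\langle\{r_o\},\bot\rangle$. To make all sentences occur, also add $\langle\{s\},\top\rangle$ for $s\in V\cup\Gamma_0$. These last arguments attack nothing.

The compatible supersets of $\Gamma_0$ are the sets $S=\Gamma_0\cup M$ with $M\subseteq V$. No argument concludes $t$ or a member of $V$. So an argument from the table, or $\langle\{r_o\},\bot\rangle$, is defended by a set iff that set concludes every $r_h$ occurring in the argument.

By induction on the gates, $I_{S\cap Z}(S)$ concludes $r_h$ iff $h$ is true on $M$. The only sentence that $T_{S\cap Z}$ can add to $S$ is $\bot$, and it does so iff $o$ is true. By Lemma 1, $S$ is weakly adequate iff $M\in\mathcal P$. ∎

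**Lemma 4.** *The positions of a clausal debate of length $N$ are realised under strong adequacy by a strongly saturated SBAF of size $O(N)$. Conversely, the strongly adequate sets of a strongly saturated SBAF of size $N$ form a clausal debate of length $O(N^2)$.*

*Proof.* We start with the converse. In a strongly saturated SBAF, $S$ is strongly adequate iff

1. $S$ is compatible;
2. $Conc(a)\in S$ for every $a\in Arg_s(S)$;
3. every undercutter of every $a\in Arg_s(S)$ is incompatible with a member of $S$.

Indeed, assume (1) and (2). Any attack on a sentence $s\in S$ is countered by $m_s$. An undercutter $u$ of $a$ gives the attacker $m_u$, which can be countered only if some $s\in S$ is incompatible with $u$. In that case $m_s$ counters every argument concluding $u$. This proves the equivalence. Since $a\in Arg_s(S)$ is a conjunction of literals, the conditions amount to $O(N)$ clauses of length $O(N)$.

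For the first claim, let a clause $C$ have negated items $P_C$ and unnegated items $Q_C$. Take the sentences $V$, $\top$, $\bot$ and all $d_C,e_C$, each with its minimal argument. Declare $\top\mathbin{\#}\bot$, and $e_C\mathbin{\#}q$ for $q\in Q_C$. Add the arguments $\langle\{e_C\},\bot\rangle$ and $\langle P_C\cup\{\top\},d_C\rangle$, where the second is undercut by $e_C$. Let $\Gamma_0$ consist of $\top$ and all $d_C$.

A superset of $\Gamma_0$ satisfies (1) and (2) iff it omits $\bot$ and all $e_C$, that is, iff it is $\Gamma_0\cup M$ with $M\subseteq V$. Condition (3) then says that $P_C\subseteq M$ implies $Q_C\cap M\neq\emptyset$, which is the clause $C$. ∎

*Proof of Theorem 5.* Item 3 follows from Lemmas 3 and 4.

Closure under intersection is necessary in items 1 and 2 by Proposition 2. For conformality, let the elements of $Q\subseteq\bigcup\mathcal P$ occur together pairwise. Then $\Gamma_0\cup Q$ is compatible. In a strongly saturated SBAF it is therefore tenable by Lemma 2.

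For sufficiency, let $V=\bigcup\mathcal P$. If $Q\subseteq V$ lies within a member of $\mathcal P$, let $Q^*$ be the least such member. Take minimal arguments for $V\cup\{\top\}$, and all arguments $\langle Q\cup\{\top\},s\rangle$ with $s\in Q^*$.

For item 1, let $\Gamma_0=\{\top\}$, and declare two elements of $V$ incompatible iff no member contains both. For $M\in\mathcal P$, the set $\Gamma_0\cup M$ is compatible and closed under all arguments, so it is a position.

Conversely, let $S=\Gamma_0\cup Q$ be a position. By conformality, $Q^*$ exists. Let $s\in Q^*$ and $t\mathbin{\#}s$. Then $Q\cup\{t\}$ lies within no member, so $t$ is incompatible with an element of $Q$. Hence every attacker of $\langle Q\cup\{\top\},s\rangle$ is attacked by some $m_p$ with $p\in Q$, and these arguments belong to $I(S)$. So $s\in S$, which gives $Q=Q^*\in\mathcal P$.

For item 2, let $\Gamma_0=\{\top,t\}$, with new sentences $t\mathbin{\#}\bot$ as the only incompatible pair. Add $m_\bot$ and $\langle\{t\},\top\rangle$. Also add $\langle Q\cup\{\top\},\bot\rangle$ whenever $Q^*$ does not exist. This SBAF is saturated, and only $\langle\{t\},\top\rangle$ is attacked. So the positions containing $\Gamma_0$ are the supersets that omit $\bot$ and are closed under all arguments, as required. ∎

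### A.4 Removal and Uncertainty

We use a standard encoding. Rewrite a circuit with NOR gates, make each input and gate an argument, and let each gate be attacked by its inputs. After the false inputs are deleted, the grounded extension of this acyclic AF consists of the true inputs and gates.

*Proof of Theorem 6.* We begin with the last claim. A set $\Gamma$ forces $c$ iff, for every $Y\subseteq Z$,
$$Cl_Y(\Gamma\cup Y)\ \text{ contains }c,\ \text{ or is not compatible, or meets }Z\setminus Y.$$
Indeed, if all three alternatives fail, this set is a position omitting $c$ by Lemma 1. Conversely, a position $S\supseteq\Gamma$ omitting $c$ contains $Cl_Y(\Gamma\cup Y)$ for $Y=S\cap Z$, so all three fail for that $Y$.

The set of arguments defended by a given set is computed by a monotone circuit of size $O(N^2)$. The set $I_Y(S)$ is reached by $O(N)$ downward iterations, and $Cl_Y$ by $O(N)$ applications of $T_Y$. The three alternatives are monotone in the result. Taking the conjunction over $Y$ and fixing the background gives a monotone circuit of size $O(2^uN^4)$.

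For group 1, it remains to turn a monotone circuit into a strongly saturated SBAF. Use a sentence for each input and gate, each with its minimal argument, and no incompatibilities. Add one argument for each AND gate and two for each OR gate. Put the true constants in the background. Then $Cl$ evaluates the circuit.

For group 2, first take an implementation by uncertainty. A polynomial-size circuit $G(W)$ decides whether the claim is accepted when exactly $W\subseteq D$ is present. With a new claim $c'$, let $\mathcal P$ consist of all sets $W\cup\{c'\}$ and those $W$ with $G(W)=0$. In this family, $X$ is tenable, and it forces $c'$ iff $f(X)=1$. Lemma 3 realises $\mathcal P$ under weak adequacy. For strong adequacy, add an item for each gate of $G$, define these items by clauses, and apply Lemma 4.

Finally, take an SBAF implementing $f$ under either semantics. Adequacy can be checked in polynomial time. So there is a polynomial-size circuit with inputs $x_i$ and $y_s$, for $s\in Sent(A)$, that outputs $0$ exactly when $\{s\mid y_s=1\}$ is a position that contains $\Gamma_0$ and all true $x_i$, and omits $c$. Encode this circuit as an AF and declare all its inputs uncertain. This implements $f$ by uncertainty. ∎

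*Proof of Theorem 7.* The lower bound follows from Theorem 6 and Fact 1. For item 1, encode a small circuit for $f_n$ as an AF.

For item 3, apply Lemma 3 to the family of all sets $X\cup\{c\}$ and those $X$ with $f_n(X)=0$. It is closed under intersection because $f_n$ is monotone.

For item 2, by Lemma 4 it suffices to give a clausal debate in which every item is a monotone function of $X$, and $c$ is $f_n(X)$. Let $\theta_j$ express $|X|\ge j$, for $0\le j\le n+1$. These functions have a monotone circuit of size $O(n^2)$. Make its gates items, and define them by clauses.

Now take a small circuit for $f_n$ with output $o$. For each input or gate $h$ and each $0\le j\le n$, add an item
$$h_j=\begin{cases}0&\text{if }|X|<j,\\ h(X)&\text{if }|X|=j,\\ 1&\text{if }|X|>j.\end{cases}$$
It is monotone in $X$. It is determined by $\theta_j$, $\theta_{j+1}$ and at most two earlier items, so a constant number of clauses define it. Finally, require $c\leftrightarrow o_j$ whenever $\theta_j\wedge\neg\theta_{j+1}$. Each $X$ has exactly one model, and in it $c=f_n(X)$. ∎

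### A.5 Voting

Consider a clausal debate with at least one position. Delete tautological clauses, and then delete literals from clauses as long as all positions still satisfy them. This changes no positions and does not increase the length. Call the resulting debate *reduced*. Its clauses are non-empty. For each literal of each clause, some position satisfies that literal and no other literal of the clause.

For $\Gamma\subseteq V$, let $K(\Gamma)$ be the least set of literals that contains $\Gamma\cup\{\neg c\}$, and contains a literal of a clause whenever it contains the negations of all the other literals of that clause.

**Lemma 5.** *Suppose that a reduced debate has a safe voting rule that guards $c$. Then a tenable $\Gamma$ forces $c$ iff $K(\Gamma)$ contains a literal and its negation.*

*Proof.* Every position that contains $\Gamma$ and omits $c$ satisfies all of $K=K(\Gamma)$. This gives one direction. For the other, suppose that $K$ contains no complementary pair. We construct a position containing $\Gamma$ and omitting $c$.

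**Consequences of safety.** Write $\bar L$ for the complement of a coalition $L$, and put $\mathcal W_{\neg v}=\{L\mid\bar L\notin\mathcal W_v\}$. A literal $\ell$ holds in the outcome iff the voters satisfying it form a member of $\mathcal W_\ell$. Each $\mathcal W_\ell$ contains the full coalition and not the empty one, and $|\mathcal W_\ell|+|\mathcal W_{\neg\ell}|=2^m$. We have:

> **(P)** If the voters are partitioned into possibly empty coalitions $L_\ell$, one for each literal $\ell$ of a clause, then $L_\ell\in\mathcal W_\ell$ for some $\ell$.

To see this, give the voters in $L_\ell$ a position satisfying only $\ell$ in that clause. By safety, the outcome satisfies the clause.

Apply (P) with all but two coalitions empty. For distinct literals $\ell,\ell'$ of one clause, this gives
$$\mathcal W_{\neg\ell}\subseteq\mathcal W_{\ell'}.\tag{1}$$
Call $\ell$ *easy* if $|\mathcal W_\ell|>2^{m-1}$, and *balanced* if $|\mathcal W_\ell|=2^{m-1}$. By (1), two literals of one clause that are not easy are both balanced, and equality holds in (1) for them. Call $\ell$ *guarded* if $\mathcal W_\ell$ contains no singleton.

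**Guarded literals.** Fix a position $S\supseteq\Gamma$. We claim that every literal $\ell$ that is true in $S$ and has $\neg\ell\in K$ is guarded. We use induction on the derivation of $\neg\ell$.

The literal $\neg\ell$ is not in $\Gamma$, since $S$ satisfies $\Gamma$. If $\ell=c$, then $\ell$ is guarded by assumption. Otherwise $\neg\ell$ was derived from a clause. The position $S$ satisfies another literal $\ell'$ of that clause, and $\neg\ell'$ was derived earlier. So $\ell'$ is guarded. By (1), $\mathcal W_\ell\subseteq\mathcal W_{\ell'}$, so $\ell$ is guarded too.

**The new position.** Call an item, and its two literals, *free* if neither literal is in $K$. Define $S'$ by making all of $K$ true. For a free item, make its easy literal true if it has one, and otherwise copy its value from $S$. Then $S'$ contains $\Gamma$ and omits $c$.

Suppose that $S'$ violates a clause $C$. No literal of $C$ is in $K$. By the closure of $K$, the clause therefore has at least two free literals. Its free literals are false in $S'$, so none is easy. Hence they are all balanced, and so they are false in $S$ as well. Thus $S$ satisfies $C$ through a literal $\ell$ with $\neg\ell\in K$. This literal is guarded.

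Let $\ell',\ell''$ be two free literals of $C$, so that $\mathcal W_{\neg\ell'}=\mathcal W_{\ell''}$. Adding voters one at a time to the empty coalition, we find $L$ and $i\notin L$ with
$$L\notin\mathcal W_{\ell'},\qquad L\cup\{i\}\in\mathcal W_{\ell'}.$$
The remaining voters form a coalition $L'\notin\mathcal W_{\neg\ell'}=\mathcal W_{\ell''}$.

Assign $\{i\}$ to $\ell$, $L$ to $\ell'$, $L'$ to $\ell''$, and the empty coalition to the other literals of $C$. None of these coalitions carries its literal, which contradicts (P). So $S'$ is a position. ∎

*Proof of Theorem 8.* If the debate has no position, minimal arguments for $V\cup\{\top\}$ suffice. Otherwise we may assume that it is reduced.

Take the sentences $V$, $\top$, and a new sentence $[\ell]$ for each literal $\ell$, read as "if $c$ is withheld, then $\ell$". Use no incompatibilities or undercuts. The arguments are:

- $\langle\{\top\},[\neg c]\rangle$;
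- $\langle\{v\},[v]\rangle$ and $\langle\{[v],[\neg v]\},c\rangle$ for each $v\in V$;
- $\langle\{\top\}\cup\{[\neg\ell']\mid\ell'\in C,\ \ell'\neq\ell\},[\ell]\rangle$ for each clause $C$ and each $\ell\in C$.

This SBAF is strongly saturated and has size $O(N^2)$. There are no attacks, so its positions are the sets closed under all arguments, and every set is tenable.

If $c\in\Gamma$, then $c$ is forced on both sides. Otherwise, until $c$ is derived, the arguments derive exactly the sentences $[\ell]$ with $\ell\in K(\Gamma)$. So $\Gamma\cup\{\top\}$ forces $c$ iff $K(\Gamma)$ contains a complementary pair. Lemma 5 completes the proof. ∎

*Proof of Theorem 9.* The clausal debate in the proof of Theorem 7 gives item 1.

For item 2, suppose that a debate of length $N$ implements $f_n$ and has a safe rule guarding the claim. Theorem 8 gives a saturated SBAF of size $O(N^2)$ that implements $f_n$ under weak adequacy, with $\top$ added to the background. By Theorem 7, $N\ge2^{\Omega(\sqrt n)}$, with a constant that does not depend on the rule or the number of voters.

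For item 3, take the clauses $\bigwedge X\to c$ for all $X$ with $f_n(X)=1$. They implement $f_n$. Their models are closed under intersection, so unanimity is safe. ∎
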